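\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\R}{\mathbb{R}}

\title{Optimal Two-Sided Pareto Excess Bounds\\ In Multi-Objective Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that faces several objectives should return models that represent all optimal trade-offs, and no models that merely look optimal on the training data. Súkeník and Lampert showed that the empirically Pareto-optimal set meets the first requirement but can violate the second. Their bound for the second needs a restrictive assumption on the shape of the true Pareto-front. We show that both requirements can be met for fronts of any shape. We give an exact test for which hypotheses can be trusted, and we prove that those passing it still represent the whole front. With two objectives, the resulting excess error is $6$ times the generalization term $\gamma$. With three bounded objectives, the factor is $(2+o(1))\log_2(1/\gamma)$, and with $N\geq 3$ it is $O(N^2\log(1/\gamma))$. All three factors are optimal: the first two including their constants among deterministic learners, and the last up to a universal constant among all learners.
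\end{abstract}

\section{Introduction}
Models are often judged by several criteria at once, such as accuracy, sparsity and fairness. A common practice is to compute the Pareto-front on the training data and let a user choose from it. Two guarantees are needed to justify this. The offered set should be \emph{complete}: for each truly Pareto-optimal model, it contains one that is nearly as good in all objectives. It should also be \emph{sound}: each offered model is nearly as good, in all objectives, as some truly Pareto-optimal one.

The Pareto excess bound of Súkeník and Lampert \cite[Theorem~4]{SL} addresses both properties for the empirically Pareto-optimal set. It gives completeness in general, but soundness only if the true front is \emph{ray complete}, that is, if it meets every ray in the open positive orthant. This excludes, for instance, every problem in which some error is unavoidable. The same work shows that soundness can fail badly in general. It asks for a necessary and sufficient condition, and for a procedure that detects the offending hypotheses.

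Here we remove the geometric assumption, by allowing the learner to discard part of the empirical front. We make three contributions.
1) We give a condition, checkable from the training data, that is necessary and sufficient for the soundness of a hypothesis to follow from the generalization bounds.
2) We prove that the hypotheses that satisfy it form a complete set. This yields a two-sided excess bound for arbitrary fronts.
3) We prove matching lower bounds. They reveal a change between two and three objectives: with two, the excess error is a constant multiple of the generalization error, whereas with three or more, every learner loses a logarithmic factor.

\section{Notation and background}\label{sec:background}
\subsection{Multi-objective learning}
We work in the setting of \cite{SL}. On a hypothesis set $\Hc$ there are true objectives $\Lc=(\Lc_1,\dots,\Lc_N):\Hc\to\R^N$ and empirical objectives $\hL:\Hc\to[0,\infty)^N$. Each $\hL_i$ is computed from $n_i$ points of a random training set, not necessarily as an average. A \emph{generalization bound} for objective $i$ states that for all $\delta\in(0,1)$,
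\begin{equation}\label{eq:single}
\Pr\bigl\{\forall h\in\Hc:\ |\Lc_i(h)-\hL_i(h)|\leq \Cc_i(n_i,\Hc,\delta)\bigr\}\geq 1-\delta .
\end{equation}
An objective is \emph{trivial} if $\hL_i=\Lc_i$, as for a regularizer, in which case $\Cc_i=0$. We write $N_{\rm nt}$ for the number of non-trivial objectives.

Inequalities between vectors are meant in every coordinate, and a scalar in such an inequality stands for a constant vector. A hypothesis $g$ \emph{weakly dominates} $h$ if $\Lc(g)\leq\Lc(h)$, and \emph{strongly dominates} it if also $\Lc(g)\neq\Lc(h)$. A hypothesis is \emph{Pareto-optimal} if nothing strongly dominates it. The \emph{empirical} versions of these notions use $\hL$ in place of $\Lc$.

\subsection{Two-sided excess bounds}
\begin{definition}
For $\epsilon\in[0,\infty)^N$, consider the relation
\begin{equation}\label{eq:excess}
\Lc(h)\leq\Lc(h^*)+\epsilon .
\end{equation}
a) A set $A\subset\Hc$ is \emph{$\epsilon$-complete} if for every Pareto-optimal $h^*$ some $h\in A$ satisfies \eqref{eq:excess}.

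\noindent b) A hypothesis $h$ is \emph{$\epsilon$-sound} if some Pareto-optimal $h^*$ satisfies \eqref{eq:excess}.

\noindent c) A set is \emph{$\epsilon$-faithful} if it is $\epsilon$-complete and all its elements are $\epsilon$-sound.
\end{definition}
With $\epsilon_i=2\Cc_i(n_i,\Hc,\delta/N_{\rm nt})$, properties a) and b) are exactly the conclusions of parts a) and b) of \cite[Theorem~4]{SL}.

\section{Related work}
Our starting point and the closest earlier work is \cite{SL}. Other generalization results for multi-objective learning, such as \cite{Cortes,Wegel25}, mostly concern scalarized objectives. Pareto set identification from noisy evaluations has been studied extensively for bandits \cite{Auer,Zuluaga,Ararat,Kone}. The approximate criteria used there combine a covering condition with the requirement that no returned arm be beaten by more than $\epsilon$ in \emph{all} objectives at once. That requirement corresponds to \cite[Theorem~3]{SL} and is weaker than soundness: given the objective vectors $(0,0)$ and $(1,0)$, it permits returning the second for every $\epsilon>0$. In vector optimization, stability of the set of minimal points under perturbations is known under growth conditions on the problem, such as Bednarczuk's rate of containment \cite{Bed}. We are not aware of earlier bounds that give completeness and soundness together for arbitrary fronts.

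Several of our tools are borrowed. Approximate Pareto sets and their construction from a grid go back to Papadimitriou and Yannakakis \cite{PY}. Their size was used as a statistical complexity measure, the Pareto covering number, by Wegel et al.\ \cite{Wegel26}, in a setting where the objectives are known exactly. Our counting argument is in the spirit of the halving algorithm \cite{Littlestone}, and the admissibility condition in our lower bound is that of parking functions \cite{KW}.

\section{Main results}
We first describe the test, then the excess bound that it leads to, and then the lower bounds. Complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Assumptions.} The statistical assumption is that of \cite{SL}.
\begin{assumption}\label{ass:gen}
Every objective satisfies a bound of the form \eqref{eq:single}.
\end{assumption}
Fix any vector $c$ with $c_i\geq\Cc_i(n_i,\Hc,\delta/N_{\rm nt})$ for all $i$. By a union bound \cite[Lemma~1]{SL}, with probability at least $1-\delta$,
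\begin{equation}\label{eq:event}
\forall h\in\Hc:\quad \hL(h)-c\leq\Lc(h)\leq\hL(h)+c .
\end{equation}
Beyond this we need only that optima exist.
\begin{assumption}\label{ass:exist}
For the true as well as the empirical objectives, every hypothesis is weakly dominated by a Pareto-optimal one. If $c_i=0$, then $\hL_i$ attains its minimum on every non-empty set $\{h:\hL(h)\leq u\}$, $u\in\R^N$.
\end{assumption}
This holds whenever $\Lc(\Hc)$ and $\hL(\Hc)$ are closed and bounded below, for example if $\Hc$ is finite, or compact with continuous objectives. Without some such condition the Pareto-optimal sets could be empty. The domination property of the empirical objectives is also used in the proof of \cite[Theorem~4a]{SL}.

\subsection{An exact test for soundness}
Let $Y=\hL(\Hc)$. For $w\in Y$ define
\[
B(w)=\{v\in Y: v\leq w+2c\},\qquad \iota_i(w)=\inf_{v\in B(w)}v_i .
\]
Under \eqref{eq:event}, the set $B(w)$ contains the empirical value of everything that truly dominates a hypothesis of empirical value $w$. The vector $\iota(w)$ is the ideal point of this set.

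\begin{definition}
Let $K\geq0$. A hypothesis $h$ is \emph{$K$-certified} if there is a \emph{witness} $w\in Y$ with
\[
\hL(h)\leq\iota(w)+2Kc .
\]
We denote by $\hP_K$ the set of $K$-certified, empirically Pareto-optimal hypotheses.
\end{definition}

\begin{theorem}[Exact Soundness Test]\label{thm:test}
Let $\hL$ and $c$ satisfy the empirical part of Assumption~\ref{ass:exist}. For $h\in\Hc$ and $K\geq 0$, the following are equivalent.

a) $h$ is $K$-certified.

b) $h$ is $(2K+2)c$-sound for every $\Lc:\Hc\to\R^N$ that satisfies \eqref{eq:event} and Assumption~\ref{ass:exist}.
\end{theorem}

\noindent\textbf{Proof sketch.} Some Pareto-optimal hypothesis dominates the witness, and its empirical value lies in $B(w)$. If there is no witness, we raise by $c$ all hypotheses that could serve as $h^*$ and lower all others by $c$. None of the former then remains Pareto-optimal.

\paragraph{Discussion.} The theorem answers the two questions of \cite{SL} as far as the information in \eqref{eq:event} permits. Note that the witness may differ from $\hL(h)$. Both $w$ and $v$ can be restricted to the empirical front without changing the test. For a front of $p$ points, $\hP_K$ can therefore be computed in time $O(Np^2)$.

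\subsection{Two-sided Pareto excess bounds}
It is not obvious that any hypothesis passes the test. Our main theorem shows that enough of them do. Let $m$ be the smallest size of a set $Z\subset Y$ such that every $w\in Y$ has some $z\in Z$ with $z\leq w+2c$. This empirical covering number is at most the number of points on the empirical front. Moreover,
\begin{equation}\label{eq:m}
m\leq\lceil 1/(2\gamma)\rceil^{N-1}\qquad\text{if } Y\subset[0,1]^N\text{ and }\gamma:=\min_i c_i>0 .
\end{equation}

\begin{theorem}[Two-Sided Pareto Excess Bound]\label{thm:main}
Under Assumptions~\ref{ass:gen} and~\ref{ass:exist}, with probability at least $1-\delta$, the set $\hP_K$ is $(2K+2)c$-faithful for every positive integer $K$ that meets one of the following conditions.

a) $N=2$ and $K\geq2$.

b) $N=3$, $Y\subset[0,1]^3$, $\gamma=\min_ic_i>0$, and $K>3\lceil\sqrt{2K}\,\rceil+\log_2\bigl(3K\lceil1/(2\gamma)\rceil\bigr)$.

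c) $N$ is arbitrary and $K>N\ln m+1$.

\noindent For the least such $K$, the factor $2K+2$ equals $6$ in case a), equals $2\log_2\frac1\gamma+O\bigl(\sqrt{\log(1/\gamma)}\bigr)$ as $\gamma\to0$ in case b), and is at most $2N\ln m+6$ in case c).
\end{theorem}

\noindent\textbf{Proof sketch.} Starting at a point of the empirical front, we walk through potential witnesses and maintain a set of candidates for certification. If the current witness certifies no candidate, then one objective is responsible for at least a $1/N$ fraction of the failures. Moving the witness to improve that objective removes these candidates, and costs at most $2c$ in the other objectives. The candidate set can never become empty, so the walk succeeds within about $N\ln m$ steps. The sharper bounds also use that the walk cannot improve on its starting point in all objectives.

\paragraph{Discussion.} The theorem gives both conclusions of \cite[Theorem~4]{SL} for fronts that may be discrete, non-convex or far from the axes. The value of $K$ may be chosen from the data. Each objective is charged only for its own generalization term, so in cases a) and c) a trivial objective with $c_i=0$ incurs no excess at all. In the two-objective counterexample of \cite[Theorem~5]{SL}, which trades the number of jumps of a classifier against its error on random labels, $\hP_2$ thus contains only constant classifiers.

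The price is a factor larger than the $2$ of \cite{SL}, and we show next that this is unavoidable. Any soundness guarantee for the full empirically Pareto-optimal set is of course inherited by its subset $\hP_K$.\footnote{Near the axes, discarding hypotheses can be necessary even for ray complete fronts. Let $\Lc(\Hc)$ consist of the segment from $(0,1)$ to $(1,0)$ and the point $(2,0)$. Let $\hL=\Lc+(0,\gamma)$ on the segment and $\hL=\Lc$ at $(2,0)$. The latter point is empirically Pareto-optimal, with excess at least $1$ in the first objective. So \cite[Theorem~4b]{SL}, as stated in the arXiv version, needs a proviso, such as $\Lc_i(h)>2c_i$ for all $i$. With this proviso it holds: the Pareto-optimal point $t(\Lc(h)-2c)$ must have $t\geq1$, or it would strongly dominate $h$ empirically.}

\subsection{Lower bounds}
A \emph{learner} maps an i.i.d.\ sample to a subset of $\Hc$. It knows $\Hc$, the losses and the family of possible distributions, and it may return hypotheses that are not empirically Pareto-optimal. In this section all true objectives are expectations of $[0,1]$-valued losses, and all empirical objectives are sample averages.

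\begin{theorem}[Optimality]\label{thm:lower}
Let $N\geq 2$, $n\geq1$, $\delta\in(0,1)$, $0<\gamma\leq\min\{\delta/(4n),N^{-8}\}$ and $\lambda=\log_2(1/\gamma)$. In each case below there are a finite $\Hc$, $N$ losses, and a family of distributions, under each of which a sample of size $n$ satisfies \eqref{eq:event} with $c=(\gamma,\dots,\gamma)$ with probability at least $1-\delta$, such that the following holds. Every learner of the given type fails, for some distribution in the family, to return a $\kappa\gamma$-faithful set with at least the given probability.

a) $N=2$ and $\kappa<6$: deterministic learners, probability $1-\delta$.

b) $N=3$ and $\kappa<2\lfloor\lambda-\log_2\lambda\rfloor$: deterministic learners, probability $1-\delta$.

c) $N\geq3$ and $\kappa<N^2\lambda/144$: randomized learners, probability $0.98(1-\delta)$.
\end{theorem}

\noindent\textbf{Proof sketch.} For $N=3$, two trivial objectives order the hypotheses as a binary tree of depth about $\lambda$, with children better than their parents. The third objective appears to grow by $2\gamma$ per generation. For any inner node, an unobserved perturbation of size $\gamma$ makes this node and all its ancestors dominated. Hence only leaves are safe to return, but they represent the root poorly. For larger $N$ we combine $\lfloor(N-1)/2\rfloor$ stacks of trees so that the depth grows quadratically in $N$.

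\medskip
These problems have generalization terms of order $1/n$ or less. A separation also occurs in the familiar regime of $n^{-1/2}$ rates.

\begin{theorem}\label{thm:slow}
For every $n\geq2^{20}$ there are a hypothesis set with $|\Hc|\leq n$, two trivial objectives and one $\{0,1\}$-valued loss with the following property. For every randomized learner there is a distribution under which, given $n$ samples, it returns a $\frac{\log_2n}{120\sqrt n}$-faithful set with probability at most $0.02$.
\end{theorem}

\paragraph{Discussion.} In Theorem~\ref{thm:slow}, Hoeffding's inequality gives generalization terms of order $\sqrt{\log(n)/n}$. Completeness alone is attainable at this rate by \cite[Theorem~4a]{SL}. Completeness together with soundness is not, although only one objective depends on the data.

\subsection{Summary}
For objectives in $[0,1]$ with a common generalization term $\gamma\to0$, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the best two-sided excess bound that can be stated in terms of $\gamma$ and $N$.
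\begin{center}
\begin{tabular}{lll}
\toprule
objectives & optimal excess error & lower bound holds for\\
\midrule
$N=2$ & $6\gamma$ & deterministic learners\\
$N=3$ & $(2+o(1))\,\gamma\log_2(1/\gamma)$ & deterministic learners\\
$N\geq3$ & $\Theta\bigl(N^2\gamma\log(1/\gamma)\bigr)$ & all learners\\
\bottomrule
\end{tabular}
\end{center}

\section{Applications}
\subsection{Where to stop the LASSO path}
Consider linear regression with bounded data and $\Hc=\{\beta:\|\beta\|_1\leq\Lambda\}$. The objectives are the squared loss and the trivial objective $\|\beta\|_1$, so $c=(c_1,0)$ with $c_1>0$. In \cite[Section~5.1]{SL}, soundness of the solution path is obtained only when some $\beta$ has zero risk. Our test gives a rule that also covers noisy and misspecified problems. Let $r(t)=\min_{\|\beta\|_1\leq t}\hL_1(\beta)$, and let $t_0$ be the least $t\geq 0$ with $r(t)\leq r(\Lambda)+2c_1$. Then, \emph{with probability at least $1-\delta$, the solutions for $t\in[0,t_0]$ form a $(4c_1,0)$-faithful set.}

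To see this, note that $r$ is continuous, convex and non-increasing, so it decreases strictly until it reaches its minimum. If $t_0>0$ and $t\leq t_0$, the path contains a point $w$ with $w_1=r(t)-2c_1$. Every $v\in B(w)$ has $v_1\leq r(t)$, hence $v_2\geq t$. It also has $v_2\leq w_2$, hence $v_1\geq r(t)-2c_1$. So $(r(t),t)$ is $1$-certified. If $t_0=0$, then $\beta=0$ is its own witness. Soundness now follows from Theorem~\ref{thm:test}. Completeness follows from \eqref{eq:event}, since $r(\min\{\|\beta\|_1,t_0\})\leq\hL_1(\beta)+2c_1$ for every $\beta\in\Hc$.

\subsection{Error rates of several groups}
Let the objectives be the error rates of a classifier on $N$ groups, each estimated from $n\geq2$ samples, and let $\Hc$ have VC dimension $V$. Such a front is not ray complete once one group has label noise. The standard VC bound allows $c_i=\gamma=O\bigl(\sqrt{(V+\log(N/\delta))/n}\bigr)$, and clearly $m\leq(n+1)^N$. Under Assumption~\ref{ass:exist}, Theorem~\ref{thm:main} yields a set that is $6\gamma$-faithful for two groups and $O(N^2\gamma\log n)$-faithful in general.

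\section{Conclusion}
The asymmetry between the true and the empirical Pareto-front can be repaired from the training data alone, by discarding the hypotheses that fail an explicit test. This costs a constant factor for two objectives and a logarithmic factor for more, and in the worst case no learner does better. Our optimality results refer to bounds expressed through the generalization terms, so particular classes may allow more. For three objectives and $|\Hc|\leq n$, for instance, we locate the optimal error between the orders $\log(n)/\sqrt n$ and $\log^{3/2}(n)/\sqrt n$. We have also not determined the exact constants for $N\geq4$ or for randomized learners.

\appendix
\section{Appendix -- proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:test}}
Assume a), with witness $w=\hL(g)$. Choose a Pareto-optimal $h^*$ with $\Lc(h^*)\leq\Lc(g)$. By \eqref{eq:event}, $\hL(h^*)\in B(w)$. Hence $\hL(h)\leq\hL(h^*)+2Kc$, and applying \eqref{eq:event} again gives $\Lc(h)\leq\Lc(h^*)+(2K+2)c$.

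Now assume that a) fails. Let $U=\{g\in\Hc:\hL(h)\leq\hL(g)+2Kc\}$, which contains $h$. Define $\Lc=\hL+c$ on $U$ and $\Lc=\hL-c$ outside $U$. Then \eqref{eq:event} holds, and
\begin{equation}\label{eq:U}
\Lc(h)\leq\Lc(g)+(2K+2)c\iff g\in U .
\end{equation}
Let $g\in U$. As $\hL(g)$ is not a witness for $h$, there is a $g'\notin U$ with $\hL(g')\leq\hL(g)+2c$, that is, $\Lc(g')\leq\Lc(g)$. Equality is excluded by \eqref{eq:U}. Thus every element of $U$ is strongly dominated from outside $U$, and by \eqref{eq:U}, $h$ is not $(2K+2)c$-sound.

It remains to check Assumption~\ref{ass:exist} for $\Lc$. By the previous step it suffices to consider $g\notin U$. Choose an empirically Pareto-optimal $g'$ with $\hL(g')\leq\hL(g)$. Then $g'\notin U$, so $\Lc(g')\leq\Lc(g)$. If some hypothesis strongly dominated $g'$, then so would one outside $U$. This is impossible, because $\Lc$ and $\hL$ differ by a constant there. \qed

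\subsection{Proof of Theorem~\ref{thm:main}}
Write $d=2c$. A \emph{near-minimizer} of coordinate $i$ in a non-empty subset of $Y$ is a point of the subset whose $i$-th coordinate exceeds the infimum by at most $d_i$. We use near-minimizers only in subsets defined by upper bounds on coordinates. They exist trivially if $d_i>0$, and by Assumption~\ref{ass:exist} otherwise.

To verify \eqref{eq:m}, let $G=\lceil1/(2\gamma)\rceil$. For each $k\in[G]^{N-1}$, pick a near-minimizer of coordinate $N$ in $\{v\in Y:v_i\leq k_id_i\text{ for } i<N\}$, if this set is non-empty. Given $w\in Y$, choose $k$ with $(k_i-1)d_i\leq w_i\leq k_id_i$ for $i<N$. The point picked for $k$ is at most $w+d$.

From now on assume \eqref{eq:event}. Soundness follows from Theorem~\ref{thm:test}. For completeness it suffices to prove the following for every point $y$ of the empirical front:
\begin{equation}\label{eq:goal}
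\text{there are }z,w\in Y\text{ with }z\leq y+Kd\text{ and }z\leq\iota(w)+Kd .
\end{equation}
Indeed, given $h^*$, choose such a $y$ with $y\leq\hL(h^*)$, take $z$ from \eqref{eq:goal}, and choose an empirically Pareto-optimal $h$ with $\hL(h)\leq z$. Then $h\in\hP_K$ and $\Lc(h)\leq y+Kd+c\leq\Lc(h^*)+(2K+2)c$.

\paragraph{Case a).} It suffices to treat $K=2$. Suppose first that $\iota_1(y)\geq y_1-d_1$. Let $w=y$, and let $z$ be a near-minimizer of coordinate $2$ in $B(y)$. Then $z\leq y+d$, $z_1\leq\iota_1(y)+2d_1$ and $z_2\leq\iota_2(y)+d_2$, which gives \eqref{eq:goal}.

Otherwise there is a $w\in B(y)$ with $w_1<y_1-d_1$. Every $v\in B(w)$ has $v_1<y_1$, and hence $v_2>y_2$, because $y$ lies on the empirical front. Let $z$ be a near-minimizer of coordinate $1$ in $B(w)$. Then $z\leq y+2d$, $z_1\leq\iota_1(w)+d_1$ and $z_2\leq y_2+2d_2\leq\iota_2(w)+2d_2$, which again gives \eqref{eq:goal}.

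\paragraph{The walk.} For the other two cases, suppose that \eqref{eq:goal} fails. Let $Z\subset Y$ be a finite set such that
\begin{equation}\label{eq:Z}
\text{every }w\in Y\text{ with }w\leq y+Kd\text{ has some }z\in Z\text{ with }z\leq w+d .
\end{equation}
We construct points $w^0=y,w^1,\dots,w^{K-1}$ with $w^{t+1}\in B(w^t)$, and we set
\[
Z_t=\{z\in Z:z\leq w^t+(K-t)d\},\qquad V_{t,i}=\{z\in Z_t:z_i>\iota_i(w^t)+Kd_i\}.
\]
For any such sequence, $Z_0\supset Z_1\supset\dots\supset Z_{K-1}$, and $Z_{K-1}\neq\emptyset$ by \eqref{eq:Z}. All elements of $Z_0$ are at most $y+Kd$. Since \eqref{eq:goal} fails, it follows that $Z_t=\bigcup_iV_{t,i}$.

If $V_{t,i}\neq\emptyset$, a \emph{step in direction $i$} chooses $w^{t+1}\in B(w^t)$ such that $w^{t+1}_i+Kd_i<z_i$ for all $z\in V_{t,i}$. This is possible because $V_{t,i}$ is finite. Since these $z$ satisfy $z_i\leq w_i^t+(K-t)d_i$, such a step ensures
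\begin{equation}\label{eq:step}
Z_{t+1}\subset Z_t\setminus V_{t,i}\qquad\text{and}\qquad w^{t+1}_i<w^t_i-td_i .
\end{equation}

\paragraph{Case c).} Take $Z$ of size $m$, and always step in a direction for which $V_{t,i}$ is largest. Then
\[
1\leq|Z_{K-1}|\leq m(1-1/N)^{K-1}\leq me^{-(K-1)/N}<1,
\]
a contradiction.

\paragraph{Case b).} Read coordinate indices modulo $3$. For $(i,k,l)\in[3]\times[K]\times[G]$, put into $Z$ a near-minimizer of coordinate $i+2$ in
\[
\{v\in Y: v_i\leq y_i+kd_i,\ v_{i+1}\leq ld_{i+1}\},
\]
if this set is non-empty. Any $w\in Y$ with $w\leq y+Kd$ has a coordinate $i$ with $y_i\leq w_i\leq y_i+Kd_i$, because $y$ lies on the empirical front. Rounding up $w_i$ and $w_{i+1}$, as in the proof of \eqref{eq:m}, shows that \eqref{eq:Z} holds. Also, $|Z|\leq3KG$.

Call a time $t$ \emph{full} if $V_{t,1},V_{t,2},V_{t,3}$ are all non-empty. At successive full times, step in the directions $1,2,3,1,2,3,\dots$ in turn. At every other time, step in a direction for which $V_{t,i}$ is largest, which at least halves $|Z_t|$.

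Let $r=\lceil\sqrt{2K}\,\rceil$. If there were $3r$ full times, every direction would be used at $r$ distinct times. Each step increases coordinate $i$ by at most $d_i$. By \eqref{eq:step}, a step in direction $i$ at time $t$ increases it by less than $d_i-(t+1)d_i$. We would obtain
\[
w^{K-1}_i<y_i+\bigl(K-1-\tfrac{r(r+1)}2\bigr)d_i\leq y_i\qquad\text{for }i=1,2,3,
\]
which is impossible. So at least $K-3r$ of the $K-1$ steps halve $|Z_t|$, and $1\leq3KG\cdot2^{-(K-3r)}$. This contradicts the condition on $K$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Hiding a perturbation.} Let $\Hc$ be finite and $b:\Hc\to[0,1]^N$. Let $\Sigma$ be the set of maps $\sigma:\Hc\to\{-1,0,1\}^N$ such that $\sigma_i(h)=0$ whenever $b_i(h)\notin[\frac14,\frac34]$. On the data space $\{\bot\}\cup\Sigma$, define the loss vectors $\ell(\bot,h)=b(h)$ and $\ell(\sigma,h)=b(h)+\sigma(h)/4$. Let the distribution $p_\sigma$ put mass $4\gamma$ on $\sigma$ and the rest on $\bot$. Its true objectives are
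\[
\Lc=b+\gamma\sigma .
\]
With probability at least $1-4\gamma n\geq1-\delta$, the sample is \emph{blank}, meaning that all its points equal $\bot$. In that case $\hL=b$, and \eqref{eq:event} holds with $c=\gamma$. We write $A$ for the learner's output on the blank sample. It does not depend on $\sigma$.

\paragraph{Case a).} Take five hypotheses, identified with their values under $b$:
\[
y=(\tfrac12,\tfrac12),\qquad u^k=y+(-\tfrac k8,\,2k\gamma),\qquad v^k=y+(2k\gamma,\,-\tfrac k8)\qquad(k=1,2).
\]
We have $\iota(y)\leq(\frac38,\frac38)$ and $\iota_1(u^k)=\iota_2(v^k)=\frac14$. As $4\gamma<\frac18$, only $u^2$ and $v^2$ can be $2$-certified. If $A$ contains another hypothesis, the proof of Theorem~\ref{thm:test} provides a $\sigma$ for which that hypothesis is not $6\gamma$-sound. Otherwise, let $\sigma=(-1,-1)$ at $y$ and $\sigma=(1,1)$ elsewhere. Then $y$ is Pareto-optimal, and each of $u^2,v^2$ exceeds it by $6\gamma$ in one objective. So $A$ is not $\kappa\gamma$-complete.

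\medskip
The other cases rest on the following construction.

\begin{lemma}\label{lem:poset}
For integers $s,D\geq1$, let $G=s2^D$ and $T=sD+(D+1)\binom s2$. There are a set $X\subset[G]^{2s}$ with $|X|\leq(2G)^s$ and a non-decreasing map $\rho:X\to\{0,\dots,T\}$, which takes the value $T$ at a unique point $x^\top$, with the following property. For all $\theta,x\in X$ with $\theta\leq x$ and $\rho(x)\geq1$, there is an $x'\in X$ with
\[
x'\leq x,\qquad\rho(x')=\rho(x)-1,\qquad\theta\not\leq x' .
\]
For $s=1$, the ordered set $X$ is a complete binary tree of depth $D$ with root $x^\top$, and $\rho$ is the height above the leaves.
\end{lemma}
\begin{proof}
An \emph{entry} is a pair $(j,I)$ of a \emph{level} $j\in[s]$ and a dyadic interval $I=[\alpha,\beta]\subset[0,2^D]$ of length $|I|\geq1$. We identify it with the point $((j-1)2^D+\beta,\ j2^D-\alpha)\in[G]^2$. Then $(j,I)\leq(j',I')$ holds exactly if $j<j'$, or if $j=j'$ and $I\subset I'$. There are fewer than $2G$ entries, and the function $\eta(j,I)=(j-1)(D+1)+\log_2|I|$ is strictly increasing.

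Call an $s$-tuple of entries \emph{admissible} if, for every $r\in[s]$, at least $s-r+1$ of its entries have level at least $r$. Let $X$ be the set of admissible tuples, and let $\rho(x)$ be the sum of $\eta$ over the entries of $x$, minus $(D+1)\binom s2$. The sorted levels of an admissible tuple are at least $1,2,\dots,s$, so $\rho\geq0$. The maximum of $\rho$ is $T$, and it is attained only when all entries equal $(s,[0,2^D])$.

Now let $\theta\leq x$ and $\rho(x)\geq1$. Call a level \emph{settled} if exactly one entry of $x$ has this level and the interval of that entry has length $1$. If all levels were settled, then $\rho(x)=0$. So let $r$ be the largest unsettled level. Exactly $s-r$ entries of $x$ have level above $r$, while at least $s-r+1$ entries of $\theta$ have level at least $r$. Since $\theta\leq x$, there is a position at which both tuples have level exactly $r$. Let $(r,I)$ be the entry of $x$ there, and $(r,J)$ that of $\theta$.

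If $|I|>1$, replace $I$ by a half of it that does not contain $J$. If $|I|=1$, then $x$ has a second entry of level $r$, because $r$ is unsettled. Thus at least $s-r+2$ entries of $x$ have level at least $r$. It follows that $r\geq2$, and that replacing $(r,I)$ by $(r-1,[0,2^D])$ preserves admissibility. In both cases the new tuple $x'$ has the three required properties. The statement for $s=1$ is immediate.
\end{proof}

\paragraph{The hard problems.} Let $s=\lfloor(N-1)/2\rfloor$, and let $D,R\geq1$ be integers such that, in the notation of the lemma,
\begin{equation}\label{eq:fit}
(2T+2)\,\gamma RG\leq1 .
\end{equation}
Let $\Hc=\{0,\dots,R-1\}^s\times X$, which consists of $R^s$ copies of $X$. For $a\in[s]$ define
\[
b_{2a-1}(u,x)=\frac{u_aG+x_{2a-1}}{RG},\qquad b_{2a}(u,x)=\frac{(R-1-u_a)G+x_{2a}}{RG},\qquad b_N(u,x)=\tfrac14+2\gamma\bigl(T-\rho(x)\bigr),
\]
and let $b_{N-1}=0$ if $N$ is even. By \eqref{eq:fit} and $G\geq2$, we have $\frac14\leq b_N\leq\frac34-\gamma$. We perturb only the last objective, so $\Lc_i=b_i$ for $i<N$. For a scalar $\epsilon<(2T+2)\gamma$, condition \eqref{eq:fit} gives $\epsilon<1/(RG)$, and therefore
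\begin{equation}\label{eq:rigid}
\Lc(u,x)\leq\Lc(u',x')+\epsilon\quad\Longrightarrow\quad u=u'\text{ and }x\leq x' .
\end{equation}
Let $X^+=\{x\in X:\rho(x)\geq1\}$. Given a \emph{target} $\theta_u\in X^+$ for each copy $u$, define
\begin{equation}\label{eq:target}
\Lc_N(u,x)=\begin{cases}b_N(u,x)+\gamma&\text{if }\theta_u\leq x,\\ b_N(u,x)-\gamma&\text{otherwise.}\end{cases}
\end{equation}
These objectives have two properties.

\emph{(F1) If $\epsilon<(2T+2)\gamma$, then no $(u,\theta_u)$ is $\epsilon$-sound.} By \eqref{eq:rigid}, the only possible choices for $h^*$ are the $(u,x)$ with $\theta_u\leq x$. Such an $x$ has $\rho(x)\geq1$. The point $x'$ from Lemma~\ref{lem:poset} satisfies $\Lc_N(u,x')=b_N(u,x)+2\gamma-\gamma=\Lc_N(u,x)$, as well as $x'\leq x$ and $x'\neq x$. So $(u,x)$ is not Pareto-optimal.

\emph{(F2) If $\epsilon<(2T-2)\gamma$, then every $\epsilon$-complete set meets $\{u\}\times X^+$ for every $u$.} Some Pareto-optimal hypothesis weakly dominates $(u,x^\top)$, so the set contains an $h$ with $\Lc(h)\leq\Lc(u,x^\top)+\epsilon$. By \eqref{eq:rigid}, $h=(u,x)$ for some $x$. If $\rho(x)=0$, then $\Lc_N(h)-\Lc_N(u,x^\top)\geq(2T-2)\gamma>\epsilon$, a contradiction.

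\paragraph{Case b).} Here $s=1$. Take $R=1$ and $D=T=\lfloor\lambda-\log_2\lambda\rfloor-1\geq 1$. Then $(D+1)2^{D+1}\leq2^\lambda$, which is \eqref{eq:fit}, and $\kappa<2T+2$. If $A$ contains an element of $X^+$, choose it as the target and apply (F1). Otherwise, let $\sigma_N=-1$ at $x^\top$ and $\sigma_N=1$ elsewhere. Then $x^\top$ is the unique minimizer of $\Lc_N$, so it is Pareto-optimal. Every element of $A$ exceeds it by $(2T+2)\gamma$ in that objective, so $A$ is not $\kappa\gamma$-complete.

\paragraph{Case c).} Take $D=\lfloor\lambda/6\rfloor$ and $R=8G$. From $\lambda\geq12$ we get $D\geq2$ and $D\geq\lambda/9$. Since $T+1\leq\binom{s+1}2(D+1)\leq s^22^D$,
\[
(2T+2)\gamma RG\leq16s^48^D\gamma\leq N^4\gamma^{1/2}\leq1,
\]
so \eqref{eq:fit} holds. Moreover, $2T-2\geq T\geq\binom{s+1}2D\geq\frac{N^2}{16}\cdot\frac\lambda9>\kappa$.

Draw the targets independently and uniformly from $X^+$. They are independent of $A$. By (F1) and (F2), a $\kappa\gamma$-faithful set contains an element of $X^+$ in every copy but contains none of the targets. Since $R^s\geq4(2G)^s\geq4|X^+|$, the set $A$ has this property with probability at most $(1-1/|X^+|)^{R^s}\leq e^{-4}<0.02$. The same bound then holds for some fixed choice of targets. For that choice the learner fails with probability at least $0.98(1-\delta)$. \qed

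\subsection{Proof of Theorem~\ref{thm:slow}}
We use the hard problems above with $N=3$ and
\[
\gamma=\frac1{8\sqrt n},\qquad D=T=\lfloor\tfrac1{10}\log_2n\rfloor\geq2,\qquad R=4\cdot8^D .
\]
The left side of \eqref{eq:fit} equals $(D+1)16^D/\sqrt n\leq32^D/\sqrt n\leq1$, and $|\Hc|\leq8\cdot16^D\leq n$. Since $D-1\geq(D+1)/3>\frac1{30}\log_2n$, the value $\epsilon=\log_2(n)/(120\sqrt n)$ is less than $(2T-2)\gamma$. So (F1) and (F2) apply.

We now realize the objectives \eqref{eq:target} by different distributions. A data point consists of independent bits $\xi(h)$, $h\in\Hc$, with means $\Lc_3(h)$, and the third loss is $\ell_3(\xi,h)=\xi(h)$. Draw the targets independently and uniformly from $X^+$. The copies, each with its target and its observed bits, are then independent. Let $\pi_u$ be the posterior distribution of $\theta_u$, which depends only on the bits of copy $u$. By (F1) and (F2), given the sample, any output is $\epsilon$-faithful with probability at most $\prod_u(1-\min_\theta\pi_u(\theta))$.

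Fix a copy $u$. Let $p_\theta$ be the probability mass function of its observed bits when its target is $\theta$, and let $q$ be the one for which all means are $b_3-\gamma$. The two differ in at most $nD$ bits, namely those of $\theta$ and its ancestors. Each of these has a mean $\mu\in[\frac14,\frac34]$ under $p_\theta$ and mean $\mu-2\gamma$ under $q$. Such a bit contributes a factor $1+4\gamma^2/(\mu(1-\mu))\leq1+\frac1{3n}$ to the following sum over all outcomes:
\[
\sum\frac{q^2}{p_\theta}\leq\Bigl(1+\frac1{3n}\Bigr)^{nD}\leq2^D .
\]
With $p_{\min}=\min_{\theta\in X^+} p_\theta$, the Cauchy--Schwarz inequality gives
\[
1\leq\Bigl(\sum p_{\min}\Bigr)\Bigl(\sum\frac{q^2}{p_{\min}}\Bigr)\leq\Bigl(\sum p_{\min}\Bigr)\,|X^+|\,2^D .
\]
As $|X^+|<2^D$, we obtain $\mathbb{E}\min_\theta\pi_u(\theta)=|X^+|^{-1}\sum p_{\min}\geq8^{-D}$. By independence of the copies, the learner succeeds with probability at most $(1-8^{-D})^R\leq e^{-4}<0.02$. This is an average over the targets, so the bound also holds for some fixed choice of them. \qed

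\end{document}
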